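# Near-Tight Regret Bounds for Online Feature Selection by Sub-gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budgeted sub-gradient method predicts with at most $B$ of $d$ features and learns from one sub-gradient per round, taken at its own predictor. The regret bounds of two such methods, B-ARDA and B-AMD, contain a truncation term. We ask how much of this cost any method must pay. We consider randomized learners, an oblivious adversary, general Lipschitz convex losses, and $k$-sparse comparators in $[-1,1]^d$. The parameters $k\le B$ are fixed, $d\ge 2B$, and rates are given up to factors polylogarithmic in $dT$. For Euclidean-Lipschitz losses, a learner that also sees its loss, relative to the null predictor, has minimax regret $\min\{T^{2k/(2k+1)},\sqrt{d^{k-1/2}T}\}$. Without loss values the rate is the same if $B\ge 2k$. If $B<2k$, the term $d^{(2k-B-1)/3}T^{2/3}$ is added to the second entry of the minimum. The first two results extend to $\ell_p$-bounded sub-gradients for every $p\ge1$, and the third for every $p\ge 2$. The lower bounds use i.i.d. losses. The upper bounds come from an explicit algorithm whose running time is exponential in $k$.

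**Keywords:** online feature selection, sub-gradient methods, minimax regret, lower bounds

## 1 Introduction

Online feature selection seeks accurate predictors that use few features of a high-dimensional data stream [15, 17]. It is usually described as a game. In round $t$ the learner chooses a vector $w_t\in\mathbb R^d$ with at most $B$ nonzero entries, and pays a convex loss $f_t(w_t)$. After $T$ rounds, its total loss is compared with that of the best sparse vector.

Zhai, Wang, Koriche and Gao [18] approach this game by truncating the adaptive sub-gradient methods of [10]. Their algorithms, B-ARDA and B-AMD, access $f_t$ only through a sub-gradient at $w_t$, and are analyzed for general convex losses. Each regret bound is the bound of the untruncated method plus a term governed by the truncation errors. The bounds are sublinear when these errors are small, but the errors depend on the run. This leaves open what a better truncation rule, or an entirely different method with the same feedback, could guarantee.

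One might hope for $\sqrt T$ regret with a mild dependence on $d$. Without the budget, sub-gradient descent achieves this [19]. With the budget and full knowledge of each past loss, exponential weights on a grid of sparse vectors achieves it too. We show that the two restrictions together make the problem much harder.

Our results concern randomized learners, oblivious adversaries, convex losses with $\ell_p$-bounded sub-gradients, and $k$-sparse comparators in $[-1,1]^d$. We treat $k\le B$ as constants and write $\alpha=1/p$. There are three contributions.

1. For $d\ge 2B$, every learner has worst-case regret $\Omega(\min\{T^{k/(k+\alpha)},\sqrt{d^{k-\alpha}T}\})$, even if it also observes its loss values. The exponents do not depend on the budget $B$.
2. If $B<2k$ and loss values are not observed, the regret is $\Omega(T^{2/3})$ already in dimension $B+1$. We also give the growth of this bound with $d$.
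3. An explicit but inefficient algorithm, Budgeted Exponential Weights (B-EW), matches these bounds for $d\ge2B$ up to logarithmic factors. It does so for every $p\ge 1$ if loss values are observed or $B\ge 2k$, and for every $p\ge2$ otherwise.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the lower bounds and the algorithm. Section 5 derives the minimax rates and compares them with [18], and Section 6 concludes. The three theorems are proved in the appendices.

## 2 Related work

The difficulty of sparse online learning depends on what the learner observes. Table 1 places our results next to the two classical cases.

**Table 1.** Regret for $p=2$, fixed $k\le B$ and $d\ge 2B$, up to logarithmic factors

| Predictors | Feedback | Regret |
|---|---|---|
| unrestricted | sub-gradient | $\sqrt T$ [19] |
| $B$-sparse | whole loss function | $\sqrt T$ (exponential weights) |
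| $B$-sparse | sub-gradient and value | $\min\{T^{2k/(2k+1)},\sqrt{d^{k-1/2}T}\}$ (this paper) |
| $B$-sparse, $B\ge 2k$ | sub-gradient | the same (this paper) |
| $B$-sparse, $B<2k$ | sub-gradient | $\min\{T^{2k/(2k+1)},\sqrt{d^{k-1/2}T}+d^{(2k-B-1)/3}T^{2/3}\}$ (this paper) |

*$\ell_0$ truncation.* OFS [15], SOFS [17] and the algorithms of [18] enforce the budget by discarding coordinates after each update. Among these works, [18] is the closest to ours, since it bounds the regret for general convex losses. We know of no earlier determination of the minimax regret in its feedback model.

*Other sparse problems.* In online sparse linear regression, the loss is quadratic and only a few attributes of each example are seen. Foster et al. [12] prove computational hardness for that problem. For fixed budgets, Cao et al. [8] give a lower bound of order $\sqrt{dT}$, and an upper bound of order $\sqrt{d^kT}\ln T$ without additional observations. Wang et al. [16] study linear bandits with sparse actions. Agarwal et al. [1] bound the oracle complexity of stochastic convex optimization with a sparse optimum, where queries may be dense. The sparsity–accuracy trade-offs of [14] concern the approximation of dense predictors. Our comparator already fits the budget, so our lower bounds come from a lack of information alone.

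*Techniques.* We use the change of measure and the importance-weighted estimates of Auer et al. [6]. The $T^{2/3}$ bound follows the costly-exploration argument of partial monitoring [4, 9]. Valid oracle answers that reveal little about a discrete target appear in lower bounds for equivalence queries [5] and mixed-integer convex optimization [7]. Our truncation tree is modeled on the sunflower argument [11] and on spread approximations [13]. Not playing actions of small weight is an idea of [3], and cancelling variance with a negative regret term appears in [2].

## 3 Notation and Problem Setting

We write $[d]=\{1,\dots,d\}$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The indicator of a set $A$ is $\mathbf 1_A$. Fix integers $1\le k\le B$ and $T\ge2$, and an exponent $p\in[1,\infty]$ with conjugate $q$. Put

$$\alpha=1/p,\qquad r=(2k-B)_+,\qquad \mathcal U=\{u\in[-1,1]^d:\|u\|_0\le k\}.$$

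A *loss* is a convex function $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$, all of whose sub-gradients have $\ell_p$ norm at most 1. It comes with a Borel selection $g(w)\in\partial f(w)$. The adversary fixes $T$ losses and their selections in advance. In round $t$ the learner picks, possibly at random, a vector $w_t\in\mathbb R^d$ with $\|w_t\|_0\le B$. Its regret is

$$\mathcal R^T=\sum_{t=1}^Tf_t(w_t)-\min_{u\in\mathcal U}\sum_{t=1}^Tf_t(u).$$

A *sub-gradient learner* observes all $d$ entries of $g_t(w_t)$ and nothing else. A *value-aware learner* also observes $f_t(w_t)$. The normalization $f_t(0)=0$ matters only for the latter, and means that its loss is reported relative to the null predictor.

Let $\mathcal R_{\rm grad}$ and $\mathcal R_{\rm val}$ be the minimax values of $\mathbb E\mathcal R^T$ for the two kinds of learner. Clearly $\mathcal R_{\rm val}\le\mathcal R_{\rm grad}$. Time and memory are unrestricted. Asymptotic notation hides constants depending on $k$ and $B$, and a tilde also hides powers of $\ln(dT)$.

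## 4 Lower Bounds and B-EW

### 4.1 Two lower bounds

A sub-gradient has an entry for every feature, so it might seem to indicate which feature to select next. Our losses defeat this. A linear term gives every feature a small reward. In some rounds, a convex term charges the features that are in use, and on average the charge cancels the reward. Thus every unused feature looks promising. A real gain is available only when all $k$ features of a hidden set are used together.

**Theorem 1.** *Let $m$ be an integer with $2B\le m\le d$, and set $n=T(B/m)^\alpha$. Then*

$$\mathcal R_{\rm val}\ \ge\ \frac1{100B^\alpha}\min\left\{n,\ \sqrt{\frac{(m/B)^k\,n}{k}}\right\}.$$

The proof is in Appendix 1. In effect, the learner faces a bandit problem with $(m/B)^k$ arms and $n$ informative rounds. A larger $m$ gives more arms but, for $p<\infty$, fewer informative rounds.

A second obstacle arises without loss values. If two supports do not fit into the budget together, the learner may be able to compare them only by playing poor predictors.

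**Theorem 2.** *Suppose that $B<2k$. Let $m$ be an integer with $B<m\le d$, and set $n=T(B/m)^\alpha$ and $N_0=\binom mr/\binom kr^2$. Then*

$$\mathcal R_{\rm grad}\ \ge\ \frac1{144B^\alpha}\min\left\{n,\ N_0^{1/3}n^{2/3}\right\}.$$

The proof is in Appendix 2.

### 4.2 B-EW and its regret analysis

B-EW maintains a distribution $\mu$ on the grid $\mathcal V=\mathcal U\cap(\frac1T\mathbb Z)^d$, which has at most $(3dT)^k$ points. Its parameters are an integer $m\in[d]$ and a threshold $\kappa\in(0,1]$. Its learning rate is $\eta=\kappa/(128k)$. There are three variants:

- Variant I is a value-aware learner, for any $B\ge k$.
- Variant II is a sub-gradient learner, for $B\ge2k$.
- Variant III is a sub-gradient learner, for $B<2k$.

*Truncation tree.* B-EW truncates the distribution $\mu$ rather than a single vector. A node of the tree is a pair $(A,E)$, where $A$ is an ordered list of features and $E\subseteq\mathcal V$. The root is $(\emptyset,\mathcal V)$.

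At a node with $|A|<k$, rank the features $i\notin A$ by decreasing frequency $\mu\{u\in E:u_i\ne0\}$, breaking ties by index. Keep the first $m$ of them, or all if there are fewer. If the support of $u\in E$ contains a kept feature, let $i$ be the best-ranked one, and pass $u$ to the child with list $(A,i)$. Nodes with $|A|=k$ pass nothing on.

The vectors that remain at a node form a *cell* $P$ with *core* $A_P=A$. Empty cells are discarded. The cells partition $\mathcal V$, and every vector of $P$ has $A_P$ in its support. The *center* $z_P\in\mathcal U$ is the mean of $\mu(\cdot\mid P)$ with all entries outside $A_P$ set to zero.

*Shrinkage.* A cell is *large* if $\mu(P)\ge2\kappa$, and *small* otherwise. Let $G_0$ be the union of the small cells. Put $\theta_P=\kappa/\mu(P)$ for large cells and $\theta_P=1$ for small ones. Let $W_P$ be a random vector equal to $0$ with probability $\theta_P$, and to $z_P$ otherwise.

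*Groups.* Two large cells belong to the same *group* if they have the same value of $\lfloor\log_2\mu(P)\rfloor$ and their cores, cut after $r$ entries, are the same list. Two cores in a group therefore contain at most $2k-r\le B$ features in total. We identify a group $G$ with the union of its cells.

Let $W_G$ be $W_P$ for a cell drawn from $\mu(\cdot\mid G)$, and let $W$ be $W_P$ for a cell drawn from $\mu$. For a large cell $P$ in the group $G$, define

$$\gamma_G=\begin{cases}1/8&\text{in variants I and II},\\ 2\sqrt{k\eta/\mu(G)}&\text{in variant III},\end{cases}\qquad \lambda_P=\Big(\frac78-\gamma_G\Big)\mu(P)-\frac\kappa2 .$$

*Moves.* To *probe* a pair $(x,y)$, draw its endpoints independently if they are random, draw $s$ uniformly from $[0,1]$, play $w=y+s(x-y)$, and compute $D=\langle g_t(w),x-y\rangle$. For a cell $P$ and the current loss, write

$$X_P(u)=\langle g_t(z_P),u-z_P\rangle,\qquad a(x)=\sum_i|g_t(0)_i|\,|x_i|.$$

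In each round the learner makes one move from Table 2. The move produces a *report* $Z:\mathcal V\to\mathbb R$, computed from the feedback at the single point played.

**Table 2.** The moves of B-EW. In the first two rows, $P$ is a large cell and $G$ is its group.

| Move | Probability | Action | Report |
|---|---|---|---|
| Tangent($P$) | $(1-\theta_P)\lambda_P$ | play $z_P$ | $(X_P+\theta_P(X_P)_-)\mathbf 1_P$ |
| Cell($P$) | $\mu(P)/8$ | probe $(W_P,W_G)$ | $D\,\mathbf 1_P$ |
| Group($G$), variant I | $\gamma_G\mu(G)$ | play $W_G$ | $f_t(W_G)\mathbf 1_G$ |
| Group($G$), variant II | $\gamma_G\mu(G)$ | probe $(W_G,W)$ | $D\,\mathbf 1_G$ |
| Group($G$), variant III | $\gamma_G\mu(G)$ | probe $(W_G,0)$ | $D\,\mathbf 1_G$ |
| Small, variant II only | $\max\{\mu(G_0),\kappa\}/8$ | probe $(0,W)$ | $D\,\mathbf 1_{G_0}$ |
| Origin | the remainder | play $0$ | $-\theta_P(a(u)+a(z_P))$ for $u\in P$, on every cell |

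Every point played is $B$-sparse. Appendix 3 checks that the probabilities are positive.

> **Algorithm 1: B-EW**
>
> **Input:** $k$, $B$, $T$, $m$, $\kappa$ and the variant.
>
> Let $\mu_1$ be uniform on $\mathcal V$. For $t=1,\dots,T$:
> 1. Build the cells and groups of $\mu_t$.
> 2. Draw a move from Table 2, and let $\pi$ be its probability.
> 3. Carry out the move, obtain its report $Z$, and set $\hat f_t=Z/\pi$.
> 4. Set $\mu_{t+1}(u)\propto\mu_t(u)\exp(-\eta\hat f_t(u))$.

**Theorem 3.** *Let $L=1+\log_2(1/\kappa)$, and assume $p\ge2$ in variant III. For every sequence of losses, B-EW satisfies*

$$\mathbb E\mathcal R^T\le\frac{128k^2\ln(3dT)}{\kappa}+k+T\Big(2k^2m^{-\alpha}\mathbf 1_{\{m<d\}}+6k^2\kappa\,m^{k-\alpha}+\zeta\Big),$$

*where $\zeta=0$ in variant I, $\zeta=k\kappa L$ in variant II, and $\zeta=(1+\log_2m)\sqrt{k^3L\kappa\,m^{r-2\alpha}}$ in variant III.*

The proof is in Appendix 3. The term in $m^{-\alpha}$ is the cost of truncation, now bounded independently of the run. There are $O(m^k)$ cells, so a plain bandit analysis would give a variance term of order $\kappa m^k$. Shrinking toward the origin reduces it to $\kappa m^{k-\alpha}$, which is what is needed to match Theorem 1.

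## 5 Minimax Rates

### 5.1 Matching the bounds

**Corollary 1.** *Fix $k\le B$ and let $d\ge2B$.*

*(a) For every $p\in[1,\infty]$,*

$$\mathcal R_{\rm val}=\tilde\Theta\Big(\min\big\{T^{k/(k+\alpha)},\ \sqrt{d^{k-\alpha}T}\big\}\Big).$$

*If $B\ge2k$, the same holds for $\mathcal R_{\rm grad}$.*

*(b) If $B<2k$ and $p\in[2,\infty]$, then*

$$\mathcal R_{\rm grad}=\tilde\Theta\Big(\min\big\{T^{k/(k+\alpha)},\ \sqrt{d^{k-\alpha}T}+d^{(2k-B-2\alpha)/3}T^{2/3}\big\}\Big).$$

*Proof.* Let $M=\lceil T^{1/(k+\alpha)}\rceil\ge2$. If $d\ge BM$, Theorem 1 with $m=BM$ gives the lower bound $\Omega(T^{k/(k+\alpha)})$. Otherwise take $m=d$ in Theorems 1 and 2. Then $n=\Omega(T^{k/(k+\alpha)})$, and the second entries of the two minima have orders $\sqrt{d^{k-\alpha}T}$ and $d^{(r-2\alpha)/3}T^{2/3}$.

For the upper bounds, take $m=\min\{d,M\}$ and $1/\kappa=\sqrt{m^{k-\alpha}T}$. In variant III, add $m^{(r-2\alpha)/3}T^{2/3}$ to $1/\kappa$. Then $T\kappa m^{k-\alpha}\le1/\kappa$ and $T\zeta=\tilde O(1/\kappa)$. If $m<d$, then $T\le m^{k+\alpha}$, so $Tm^{-\alpha}\le1/\kappa$. Theorem 3 therefore gives regret $\tilde O(1/\kappa)$.

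The exponents of $m$ in $1/\kappa$ are nonnegative. The bound $m\le d$ gives the second entry of each minimum. The bounds $m\le2T^{1/(k+\alpha)}$ and $r\le k$ give the first. ∎

The upper bounds did not use $d\ge2B$. Together with Theorem 2, they give a threshold: for every $p$ and every fixed $d>B$, a sub-gradient learner can guarantee regret $\tilde O(\sqrt T)$ if and only if $B\ge2k$.

### 5.2 Comparison with B-ARDA and B-AMD

B-ARDA and B-AMD are deterministic, and a standard argument shows that any deterministic learner has linear worst-case regret when $d>B$. Take $f_t(w)=-w_{i_t}$, where $i_t\in[B+1]$ lies outside the support of $w_t$. This sequence can be computed in advance. The learner's total loss is 0, while some basis vector has total loss at most $-T/(B+1)$. Hence the truncation terms of [18] cannot always be sublinear.

Corollary 1 says how much randomization can repair. The regret in [18] has $k=B$, and the analysis of B-ARDA assumes $\ell_\infty$-bounded sub-gradients. With no regularizer, comparators in $[-1,1]^d$ and $d\ge 2B$, the best guarantee of any sub-gradient learner in this setting is

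$$\tilde\Theta\big(\min\{T,\ d^{B/3}T^{2/3}\}\big).$$

Here we used that $\sqrt{d^BT}\le d^{B/3}T^{2/3}$ when $d^B\le T$. Unconditional sublinear regret is therefore attainable, but only after order $d^B$ rounds, and never at the $\sqrt T$ rate of the untruncated methods. No rule for combining magnitudes and frequencies can change this.

## 6 Conclusion

For fixed $k$ and $B$, we have determined up to logarithmic factors the minimax regret of budgeted learning from first-order feedback on general Lipschitz convex losses. The exception is the case of sub-gradient learners with $B<2k$ and $p<2$, where our lower bounds hold but we do not claim that they are tight. We also do not claim a tight dependence on $k$ and $B$.

The lower bounds do not apply to a learner that can reconstruct the whole loss, for instance from a labelled example and a known loss formula. They show that better worst-case guarantees must rely on such additional information, or on assumptions beyond convexity and Lipschitz continuity.

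## Appendix 1: Proof of Theorem 1

We begin with two tools shared by both lower bounds.

Call a family $\mathcal S$ of $k$-subsets of $[m]$ *separated* if no set of size at most $B$ contains two of its members. Given such a family, a set $R\subseteq[m]$, and caps $c_S\in[0,\infty]$ for $S\in\mathcal S$, define

$$h_A(w)=\sum_{i\in A}w_i-\sum_{S\in\mathcal S,\,S\subseteq A}\min\Big\{c_S,\min_{i\in S}w_i\Big\},\qquad h(w)=\max_{A\subseteq R,\ |A|\le B}h_A(w).$$

For a $B$-sparse $w$, let $A(w)=\{i\in R:w_i>0\}$. If $A(w)$ contains some $S\in\mathcal S$ with $\min_{i\in S}w_i<c_S$, let $j$ be the smallest index attaining this minimum and put $Y(w)=A(w)\setminus\{j\}$. Otherwise put $Y(w)=A(w)$.

**Lemma 1.** *The function $h$ is convex, $h(0)=0$, and its sub-gradients have $\ell_p$ norm at most $B^\alpha$. If $w$ is $B$-sparse, then $h(w)=h_{A(w)}(w)$ and $\mathbf 1_{Y(w)}\in\partial h(w)$.*

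*Proof.* Each admissible $A$ contains at most one $S\in\mathcal S$. If it contains none, $h_A$ is linear. Otherwise $h_A$ is the maximum of the functions $\sum_{i\in A\setminus\{j\}}w_i$ for $j\in S$ and, if $c_S<\infty$, the function $\sum_{i\in A}w_i-c_S$. So $h$ is a finite maximum of affine functions whose slopes are 0/1 vectors with at most $B$ ones. Also $h_A(0)=0$ for all $A$. This proves the first sentence.

Now fix a $B$-sparse $w$ and an admissible $A$. If $A$ contains some $S\in\mathcal S$ whose smallest entry $w_j$ is nonpositive, removing $j$ leaves $h_A(w)$ unchanged. After that, no nonpositive entry belongs to a member of $\mathcal S$ contained in $A$. Removing all such entries does not decrease $h_A(w)$, and leaves $A\subseteq A(w)$.

Adding an element $i\in A(w)\setminus A$ increases the first sum by $w_i$ and the second by at most $w_i$. Hence $A(w)$ attains the maximum. Finally, $\mathbf 1_{Y(w)}$ is the slope of an affine piece of $h_{A(w)}$ that is active at $w$. ∎

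Put $\rho=(B/m)^\alpha$ and $\Lambda=3B^\alpha$, so that $n=\rho T$. Both proofs use losses

$$f_t(w)=\frac1\Lambda\Big(h_t(w)-\nu\sum_{i\le m}w_i+(\|w\|_\infty-1)_+\Big),\qquad 0\le\nu\le\rho,\tag{1}$$

where the $h_t$ are i.i.d. functions of the above form. Each of the three terms has sub-gradients of $\ell_p$ norm at most $B^\alpha$, so $f_t$ is a valid loss. At $B$-sparse points we select the sub-gradient $\mathbf 1_{Y_t(w)}$ of $h_t$. For the last term we use one fixed selection in all rounds.

Each round is *active* with probability $\rho$. In an inactive round, $R=\emptyset$. The *transcript* consists of the learner's random seed and, for every round, the activity bit and the set $Y_t(w_t)$. It determines all observed sub-gradients.

Say that $w$ *covers* $S$ if $\min_{i\in S}w_i>0$, and let $T_S$ be the number of rounds in which $w_t$ covers $S$. We compare a null law $\mathbb P_0$ of the transcript with alternatives $\mathbb P_S$. Pinsker's inequality gives $\mathbb E_ST_S\le\mathbb E_0T_S+T\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_S)/2}$. Averaging over $S$ and applying Jensen's inequality yields the second tool:

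$$\operatorname{avg}_S\mathbb E_0T_S\le\frac T2\ \text{ and }\ \operatorname{avg}_S\mathrm{KL}(\mathbb P_0\|\mathbb P_S)\le\frac18\quad\Longrightarrow\quad\min_S\mathbb E_ST_S\le\frac{3T}4.\tag{2}$$

*Proof of Theorem 1.* Set

$$N=(m/B)^k\ge2,\qquad\beta=\frac k{k+1},\qquad\nu=\rho\beta,\qquad\gamma=\frac13\min\Big\{1,\sqrt{\frac N{kn}}\Big\}.$$

Note that $1/e\le\beta^k\le1/2$. In an active round, each $i\in[m]$ joins $R$ independently with probability $\beta$. Under $\mathbb P_0$ we take $\mathcal S=\emptyset$. For each $k$-subset $S$ of $[m]$, under $\mathbb P_S$ we take $\mathcal S=\{S\}$. Its cap is drawn independently in each round, with $c_S=\infty$ with probability $\gamma$ and $c_S=0$ otherwise.

In all these cases $h_t(w)=\sum_{i\in Y_t(w)}w_i$ for $B$-sparse $w$. So the transcript also determines the observed loss values.

Let $\delta=\rho\beta^k\gamma\le1$. By Lemma 1, for every $B$-sparse $w$,

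$$\Lambda\,\mathbb E_Sf_t(w)=\nu\sum_{i\le m}(w_i)_--\delta\Big(\min_{i\in S}w_i\Big)_++(\|w\|_\infty-1)_+ .$$

This is always at least $-\delta$, is nonnegative unless $w$ covers $S$, and equals $-\delta$ at $\mathbf 1_S\in\mathcal U$. Hence

$$\mathbb E_S\mathcal R^T\ge\frac\delta\Lambda\,(T-\mathbb E_ST_S).\tag{3}$$

The law of $Y_t(w)$ is the same under $\mathbb P_0$ and $\mathbb P_S$ unless the round is active and $w$ covers $S$. In that case, let $j$ be the smallest index minimizing $w_i$ over $S$. Passing from $\mathbb P_0$ to $\mathbb P_S$ changes the probabilities of two kinds of outcome:

- Outcomes with $Y\supseteq S$ have total null probability $\beta^k$. The probability of each is multiplied by $1-\gamma$.
- Outcomes with $S\setminus Y=\{j\}$ have total null probability $\beta^k/k$. The probability of each is multiplied by $1+\gamma\beta/(1-\beta)=1+k\gamma$.

Thus a round in which $w_t$ covers $S$ contributes divergence

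$$\rho\beta^k\Big(-\ln(1-\gamma)-\frac1k\ln(1+k\gamma)\Big)\le\rho\beta^k\gamma^2\Big(1+\frac k2\Big)\le\rho k\gamma^2 .$$

We used $-\ln(1-\gamma)\le\gamma+\gamma^2$ for $\gamma\le1/2$, and $\ln(1+x)\ge x-x^2/2$ for $x\ge0$.

A $B$-sparse vector covers at most a fraction $\binom Bk/\binom mk\le1/N$ of the sets $S$. So $\operatorname{avg}_S\mathbb E_0T_S\le T/N$. By the chain rule, the average divergence is at most $k\gamma^2n/N\le1/9$. By (2) and (3), some $S$ satisfies

$$\mathbb E_S\mathcal R^T\ge\frac{\delta T}{4\Lambda}\ge\frac{\gamma n}{12eB^\alpha}.$$

Some fixed sequence of losses attains this average, and $36e<100$. ∎

## Appendix 2: Proof of Theorem 2

*Proof.* Here $1\le r\le k$, and a family is separated exactly when any two members share fewer than $r$ elements. Since $m\ge B+1$ and $k\le B<2k$, there is a separated family with two members. Extend it to a maximal one $\mathcal S$, of size $N\ge2$.

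By maximality, every $k$-subset of $[m]$ shares at least $r$ elements with some member. Therefore $N\binom kr\binom{m-r}{k-r}\ge\binom mk$, which is equivalent to $N\ge N_0$.

Use the losses (1) with $\nu=\rho$, and with $R=[m]$ in active rounds. Put $\gamma=\frac12\min\{1,(N/n)^{1/3}\}$. The caps are drawn independently in every round. Under $\mathbb P_0$, each is uniform on $\{0,\frac12,1\}$. Under $\mathbb P_S$, for $S\in\mathcal S$, the cap $c_S$ instead takes these values with probabilities $\frac{1-\gamma}3,\frac{1+\gamma}3,\frac13$. Its mean is then $\frac12+\frac\gamma6$.

A $B$-sparse $w$ covers at most one member of $\mathcal S$. By Lemma 1, its expected loss is nonnegative if it covers none. If it covers $S'$ and $x=\min_{i\in S'}w_i$, then

$$\Lambda\,\mathbb Ef_t(w)\ge-\rho\,\mathbb E\min\{c_{S'},x\},$$

with equality at $w=\mathbf 1_{S'}$.

Call $w$ a *test* of $S'$ if it covers $S'$ with $x<\frac12$. Let $K$ be the total number of tests played. Under $\mathbb P_0$, a test has $\mathbb E\min\{c_{S'},x\}\le\frac13$, whereas every cap has mean $\frac12$. Under $\mathbb P_S$, the cap of $S$ has a mean larger by $\gamma/6$ than all others. Consequently

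$$\mathbb E_0\mathcal R^T\ge\frac{\rho}{6\Lambda}\,\mathbb E_0K,\qquad\mathbb E_S\mathcal R^T\ge\frac{\rho\gamma}{6\Lambda}\,(T-\mathbb E_ST_S).\tag{4}$$

If $\mathbb E_0K\ge\gamma T$, the first inequality gives regret at least $\gamma n/(6\Lambda)$. Suppose instead that $\mathbb E_0K<\gamma T$.

The set $Y_t(w)$ depends on $c_S$ only if the round is active and $w$ covers $S$, and then only through the event $\{x<c_S\}$. For $x\ge\frac12$, this event has the same probability under $\mathbb P_0$ and $\mathbb P_S$. So only tests of $S$ contribute to the divergence. Writing $\mathrm{kl}$ for the divergence between Bernoulli laws and bounding it by the $\chi^2$ divergence, each test contributes

$$\rho\,\mathrm{kl}\Big(\frac13,\frac{1-\gamma}3\Big)\le\frac{\rho\gamma^2}{(1-\gamma)(2+\gamma)}\le\rho\gamma^2 .$$

The average divergence over $S\in\mathcal S$ is thus at most $\rho\gamma^2\,\mathbb E_0K/N\le\gamma^3n/N\le1/8$. Also $\operatorname{avg}_S\mathbb E_0T_S\le T/N\le T/2$. By (2) and (4), some $S$ gives regret at least $\gamma n/(24\Lambda)$.

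In both cases the regret is at least $\gamma n/(72B^\alpha)$, which proves the theorem. ∎

## Appendix 3: Proof of Theorem 3

Fix a round, condition on the past, and drop the index $t$. Convexity and $f(0)=0$ give

$$f(x)\ge-a(x),\qquad\text{and hence}\qquad|f(x)|\le f(x)+2a(x).\tag{5}$$

On $\mathcal U$, both $|f|$ and $a$ are at most $k$.

For a cell $P$, let $a_P=\sum_{i\in A_P}|g(0)_i|$, so that $a(z_P)\le a_P$. Define $\tau_P\in\mathbb R^d$ by $\tau_{P,i}=\mu\{u\in P:u_i\ne0\}$ for $i\notin A_P$, and $\tau_{P,i}=0$ for $i\in A_P$. For $l\ge0$, let $\mathcal P_l$ be the set of cells whose core starts with a feature whose rank at the root lies in $[2^l,2^{l+1})$.

**Lemma 2.** *The truncation tree has the following properties.*

*(a) $\sum_P\|\tau_P\|_q\le k^2m^{-\alpha}\mathbf 1_{\{m<d\}}$.*

*(b) $\sum_Pa_P\le k^2m^{k-\alpha}$.*

*(c) If $p\ge2$, then $\sum_{P\in\mathcal P_l}\mu(P)a_P^2\le k^22^{-2\alpha l}$.*

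*Proof.* (a) Let $P$ be the cell of the node $(A,E)$. If $|A|=k$, then $\tau_P=0$. Otherwise $\tau_P$ vanishes on the kept features, so it is zero if $m=d$. The frequencies at the node sum to at most $k\mu(E)$. Hence $\|\tau_P\|_1\le k\mu(E)$ and $\|\tau_P\|_\infty\le k\mu(E)/m$, which gives

$$\|\tau_P\|_q\le\|\tau_P\|_1^{1-\alpha}\|\tau_P\|_\infty^\alpha\le k\mu(E)m^{-\alpha}.$$

At each of the depths $0,\dots,k-1$, the sets $E$ are disjoint. Summing proves (a).

(b) By Hölder's inequality, the sum of $|g(0)_i|$ over the features kept at a node is at most $m^{1-\alpha}$. For $1\le j\le s\le k$, the $j$th entries of the cores of length $s$ therefore contribute at most $m^{j-1}\cdot m^{1-\alpha}\cdot m^{s-j}\le m^{k-\alpha}$. There are at most $k^2$ pairs $(j,s)$.

(c) Let $x_i$ be the total mass of the cells in $\mathcal P_l$ whose core contains $i$. Then $\|x\|_1\le k$. The first feature of a core has the best root rank in that core. So if $x_i>0$, the feature $i$ has root rank at least $2^l$, and $x_i\le\mu\{u:u_i\ne0\}\le k2^{-l}$. The Cauchy–Schwarz inequality and Hölder's inequality with exponent $p/2$ give

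$$\sum_{P\in\mathcal P_l}\mu(P)a_P^2\le k\sum_ig(0)_i^2x_i\le k\|x\|_1^{1-2\alpha}\|x\|_\infty^{2\alpha}\le k^22^{-2\alpha l}.\qquad∎$$

**Lemma 3.** *A probe of fixed points $x,y\in\mathcal U$ satisfies $|D|\le2k$ and*

$$\mathbb ED=f(x)-f(y),\qquad\mathbb Ef(w)\le\frac{f(x)+f(y)}2,\qquad\mathbb ED^2\le2k\big(f(x)+2a(x)+f(y)+2a(y)\big).$$

*Proof.* We have $|D|\le\|x-y\|_1\le2k$. The function $\chi(s)=f(y+s(x-y))$ is convex on $[0,1]$, and $D=\chi'(s)$ for almost every $s$. This gives the first two displayed claims, and also $\mathbb E|D|=\chi(0)+\chi(1)-2\min\chi$. By (5) and the convexity of $a$, we have $\min\chi\ge-a(x)-a(y)$. Now use $D^2\le2k|D|$. ∎

*Proof of Theorem 3.* For every cell, define

$$\phi_P=\mathbb Ef(W_P)=(1-\theta_P)f(z_P),\qquad\psi_P=\phi_P+2a_P.$$

Small cells have $\phi_P=0$. By (5),

$$\psi_P\ge\mathbb E[f(W_P)+2a(W_P)]\ge\mathbb E|f(W_P)|\ge0.$$

Let $\phi_G$, $\psi_G$ and $a_G$ be the averages of $\phi_P$, $\psi_P$ and $a_P$ under $\mu(\cdot\mid G)$. Put $C=\mathbb Ef(W)=\sum_P\mu(P)\phi_P$ in variant II, and $C=0$ in the other variants.

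**Step 1: the probabilities.** Every group has $\mu(G)\ge2\kappa=256k\eta$, so $\gamma_G\le1/8$. For a large cell we then have $\lambda_P\ge\mu(P)/2$ and $\theta_P\le1/2$. So Tangent($P$) has probability at least $\mu(P)/4$.

Let $\bar\theta=\sum_P\theta_P\mu(P)$. This equals $\mu(G_0)$ plus $\kappa$ times the number of large cells. It equals 1 if no cell is large, so in every case $\bar\theta\ge\max\{\mu(G_0),\kappa\}$. The Tangent, Cell and Group moves have total probability

$$\sum_{P\text{ large}}\Big(\mu(P)-\frac\kappa2-\theta_P\lambda_P\Big)\le\sum_{P\text{ large}}(\mu(P)-\kappa)=1-\bar\theta.$$

The Small move has probability at most $\bar\theta/8$, so Origin has probability at least $\bar\theta/2$.

Every move now has probability at least $\kappa/8$, and every report satisfies $|Z|\le2k$. Hence $|\eta\hat f|\le1$.

**Step 2: the estimates are optimistic.** We claim that

$$\mathbb E\hat f(u)\le f(u)-C\qquad\text{for all }u\in\mathcal V.\tag{6}$$

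The left side is the sum of the expected reports of all moves. For $u$ in a small cell $P$, this sum is $-C-a(u)-a(z_P)$, and (6) follows from (5). For $u$ in a large cell $P$, Lemma 3 shows that it is

$$X_P(u)+\theta_PX_P(u)_-+(1-\theta_P)f(z_P)-C-\theta_P\big(a(u)+a(z_P)\big).$$

The map $x\mapsto x+\theta_Px_-$ is nondecreasing, and $X_P(u)\le f(u)-f(z_P)$. Moreover, (5) gives

$$\big(f(u)-f(z_P)\big)_-\le f(z_P)+a(z_P)+a(u).$$

Substituting these bounds proves (6).

**Step 3: reduction to one round.** Since $|\eta\hat f_t|\le1$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$, the usual potential argument for exponential weights gives, for every $u\in\mathcal V$,

$$\sum_t\big(\langle\mu_t,\hat f_t\rangle-\hat f_t(u)\big)\le\frac{\ln|\mathcal V|}\eta+\eta\sum_t\langle\mu_t,\hat f_t^2\rangle .$$

Rounding the best comparator to $\mathcal V$ changes its total loss by at most $k$. Taking expectations and using (6),

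$$\mathbb E\mathcal R^T\le\frac{k\ln(3dT)}\eta+k+\sum_t\mathbb E\epsilon_t,\tag{7}$$

where in each round $\epsilon=\mathbb E\big[f(w)-\langle\mu,\hat f\rangle+\eta\langle\mu,\hat f^2\rangle\big]-C$.

A move with probability $\pi$, played point $w$ and report $Z$ contributes three terms to $\epsilon+C$. These are its *loss term* $\pi\,\mathbb Ef(w)$, its *mean term* $-\mathbb E\langle\mu,Z\rangle$, and its *variance term* $(\eta/\pi)\,\mathbb E\langle\mu,Z^2\rangle$, with expectations taken given the move.

**Step 4: the contribution of each move.** Write $\mathbb E_P$ for the average over $u\sim\mu(\cdot\mid P)$.

*Tangent($P$).* The loss term is $\lambda_P\phi_P$. On $P$ we have $Z^2\le2k|X_P|=2k(X_P+2(X_P)_-)$. The mean and variance terms therefore sum to at most

$$-\mu(P)\,\mathbb E_PX_P-\kappa\,\mathbb E_P(X_P)_-+8k\eta\,\mathbb E_P\big[X_P+2(X_P)_-\big]\le\mu(P)\,|\mathbb E_PX_P|,$$

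because $16k\eta\le\kappa\le\mu(P)$. The vector $\mu(P)\,\mathbb E_P[u-z_P]$ vanishes on $A_P$, and its other entries are bounded in absolute value by those of $\tau_P$. So the right side is at most $\|\tau_P\|_q$.

*Origin.* The loss term is zero. Every cell satisfies $\theta_P\mu(P)\le2\kappa$ and $\mu(P)\,\mathbb E_Pa(u)\le\mu(P)a_P+\|\tau_P\|_q$. So the mean term is at most $4\kappa\sum_Pa_P+\sum_P\|\tau_P\|_q$. The variance term is at most $\eta\cdot4k^2\bar\theta/(\bar\theta/2)=8k^2\eta$.

For the remaining moves, sums over $P$ range over large cells. The mean terms of all Cell, Group and Small moves add up to $C-\sum_P\mu(P)\phi_P$. It remains to bound their loss and variance terms.

*Cell moves.* By Lemma 3, the loss terms sum to at most

$$\sum_G\sum_{P\subseteq G}\frac{\mu(P)}{16}(\phi_P+\phi_G)=\sum_P\frac{\mu(P)}8\phi_P.$$

The variance term of Cell($P$) is at most $16k\eta(\psi_P+\psi_G)$. The masses of the cells in a group differ by a factor of at most 2, so $\sum_{P\subseteq G}\psi_G\le2\sum_{P\subseteq G}\psi_P$. The variance terms thus sum to at most $48k\eta\sum_P\psi_P$.

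*Group and Small moves.* We show that their loss and variance terms sum to at most

$$\sum_G\gamma_G\mu(G)\phi_G+8k\eta\sum_P\psi_P+\zeta.\tag{8}$$

In variant I, the loss term of Group($G$) is $\gamma_G\mu(G)\phi_G$. Its variance term is $8\eta\,\mathbb Ef(W_G)^2\le8k\eta\psi_G\le8k\eta\sum_{P\subseteq G}\psi_P$. This gives (8).

For the other two variants, note that $\lfloor\log_2\mu(P)\rfloor$ takes at most $L$ values on large cells.

In variant II, Lemma 3 bounds the sum of the loss terms by

$$\sum_G\frac{\mu(G)}{16}(\phi_G+C)+\frac{\max\{\mu(G_0),\kappa\}}{16}\,C\le\frac C8+\frac{k\kappa}{16},$$

and $C/8=\sum_G\gamma_G\mu(G)\phi_G$. Since $r=0$, there are at most $L+1$ of these moves. Each has variance term at most $32k^2\eta=k\kappa/4$. As $\frac1{16}+\frac{L+1}4\le L$, we obtain (8).

In variant III, put $\pi_G=\gamma_G\mu(G)=2\sqrt{k\eta\,\mu(G)}$. By Lemma 3, the loss term of Group($G$) is at most $\pi_G\phi_G/2$. Its variance term is at most $2k\eta\,\mu(G)\psi_G/\pi_G=\pi_G\psi_G/2$. Their sum is at most $\pi_G(\phi_G+a_G)$. Since $\pi_G\le\sqrt{\kappa\mu(G)}$, it suffices to show that

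$$\sum_G\sqrt{\mu(G)}\,a_G\le(1+\log_2m)\sqrt{k^3L\,m^{r-2\alpha}}.\tag{9}$$

Here $r\ge1$. The root cell, if large, forms a group by itself, with $a_G=0$. Every other group lies within one set $\mathcal P_l$ with $2^l\le m$, and $\mathcal P_l$ contains at most $2^lkm^{r-1}L$ groups. By the Cauchy–Schwarz inequality, Jensen's inequality and Lemma 2(c), these groups contribute at most

$$\sqrt{2^lkm^{r-1}L\cdot k^22^{-2\alpha l}}\le\sqrt{k^3L\,m^{r-2\alpha}},$$

where we used $2\alpha\le1$. Summing over $l$ proves (9), and hence (8).

**Step 5: cancellation.** The terms in $\psi_P$ total at most $56k\eta\sum_P\psi_P\le\frac\kappa2\sum_P(\phi_P+2a_P)$. After this substitution, the coefficient of $\phi_P$ for each large cell is

$$\lambda_P+\frac{\mu(P)}8+\gamma_G\mu(P)+\frac\kappa2-\mu(P)=0.$$

The constant $C$ cancels too. With sums again over all cells, what remains is

$$\epsilon\le2\sum_P\|\tau_P\|_q+5\kappa\sum_Pa_P+8k^2\eta+\zeta\le2k^2m^{-\alpha}\mathbf 1_{\{m<d\}}+6k^2\kappa\,m^{k-\alpha}+\zeta,$$

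by Lemma 2(a) and (b). Inserting this into (7) completes the proof. ∎
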